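\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\aff}{\operatorname{aff}}

\title{\LARGE \bf
Monotone v-GNE problems without an error bound:\\ convergence is possible for two scalar players, but not for three
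}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The minimum-norm variational equilibrium (v-GNE) of a continuous monotone game on a box can be approached using only evaluations of the pseudo-gradient and linearizations of the convex coupling constraints, provided that these satisfy an error bound. We show that, for three players with scalar actions, no algorithm based on such evaluations can do without an assumption of this kind. We construct games with fixed linear costs and one $C^\infty$ convex constraint with the following property: if a randomized algorithm solves those that have a unique v-GNE, then on another one its iterates almost surely cluster at every point of a segment of equilibria. Hence, no algorithm converges to a v-GNE, of minimum norm or not, on all of these games, even with exact derivatives of all orders and unlimited computation. The dimension is optimal. With $n$ scalar actions and a feasible set of dimension $d$, convergence can be guaranteed without an error bound if and only if $d\in\{0,1,n\}$, and then one deterministic, although inefficient, first-order algorithm selects the minimum-norm v-GNE. Finally, even under the error bound, no algorithm guarantees convergence if the pseudo-gradient is merely continuous and is monotone only on the feasible set.
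\end{abstract}

\section{Introduction}\label{sec:intro}

In a generalized Nash equilibrium problem (GNEP), each player minimizes its own cost under constraints that involve the actions of the other players \cite{FK}. When the constraints are shared and convex, one usually seeks a variational equilibrium (v-GNE), that is, a solution of a variational inequality (VI) over the common feasible set $S$ \cite{FFP}. A monotone game may have many v-GNEs, and Tikhonov regularization singles out the one of minimum norm \cite{BP74}. The classical scheme projects onto $S$. Tatarenko and Hacker \cite{TH} showed that one randomly chosen linearized constraint per iteration suffices for mean-square convergence; a related scheme was analyzed in \cite{IJT}. The iterates of such a method may lie outside $S$, and the analysis in \cite{TH} therefore uses two assumptions that the classical scheme does not need. We ask whether some other algorithm could avoid them.

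The first is an error bound, which estimates the distance to $S$ by the violation of the constraints. Without it, the distance of the iterates to the \emph{set} of solutions can still be driven to zero, as Solodov proved for convex bilevel optimization \cite{Solodov}. For penalty schemes, convergence to a \emph{single} solution has been obtained under conditions that tie the parameters to the growth of the constraint function \cite{Cabot,AC}. The negative results known to us do not say whether such conditions are avoidable. Zhang et al.\ \cite{ZCXZ} prove that zero-respecting first-order methods may make no progress on the upper-level objective of a convex bilevel problem for any given number of iterations. Their instance depends on that number, so it excludes a rate but not convergence. Likewise, the noncomputability results of \cite{LBK} exclude approximation with a guaranteed error on a Turing machine. The smooth convex counterexamples of \cite{BoltePauwels} do exclude convergence, but for specific methods.

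The second assumption is that the pseudo-gradient is monotone on the whole product of the local action sets, although the equilibria depend only on its values on $S$. It is pointed out in \cite{TH} that the convergence proof uses this, which leaves open whether the problem itself requires it.

\emph{Contributions.} We answer both questions for algorithms that access the game through exact evaluations and are otherwise unrestricted (Section~\ref{subsec:problem}). Let $n$ be the number of scalar actions and $d:=\dim S$.
\begin{enumerate}
\item For $2\le d\le n-1$, we construct games with fixed linear costs and a single $C^\infty$ convex constraint such that no randomized algorithm converges to a v-GNE on all of them, even in distribution. An algorithm that solves those with a unique v-GNE has, on another one, a whole $(d-1)$-dimensional cube of equilibria as cluster points (Theorem~\ref{thm:main}).
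\item For $d\in\{0,1,n\}$, and thus whenever $n\le2$, one deterministic first-order algorithm converges to the minimum-norm v-GNE of every continuous monotone game on a box, with no error bound. For the other values of $d$, an error bound with an arbitrarily weak modulus suffices, provided that the modulus is fixed in advance (Theorem~\ref{thm:positive}). We make no claim of efficiency for this algorithm.
\item If the pseudo-gradient is merely continuous and is monotone only on $S$, convergence cannot be guaranteed already for $n=2$, even under the error bound of \cite{TH} (Theorem~\ref{thm:monotone}).
\end{enumerate}
To force oscillation, we wait until the algorithm has approached a solution and then modify the instance. This device comes from learning in the limit \cite{Gold} and also underlies lower bounds on the solvability complexity index \cite{SCI}. For inexact data, the related link between regularization and limits of continuous maps is due to Vinokurov \cite{Vinokurov}. Hiding affine pieces under a locally smoothed maximum is standard in finite-horizon lower bounds \cite{NY,GN}. The difficulty here is that one exact answer could encode the entire game, and that the algorithm has infinitely many queries in a fixed dimension. We build a smooth constraint that reveals only finitely many bits at each infeasible point, and place $S$ in a random subspace that the queries almost surely fail to discover. The positive results use the classical idea of approximating the feasible set faster than the regularization vanishes \cite{Mosco}; the case $d=1$ needs a different argument.

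\section{Preliminaries and problem formulation}\label{sec:prelim}

\emph{Notation.} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $[s]_+:=\max\{s,0\}$, and $\Pi_C$ for the projection onto a closed convex set $C$. The dimension of $C$ is that of its affine hull $\aff C$. A point $x\in C$ solves $\mathrm{VI}(C,F)$ if $\inner{F(x)}{v-x}\ge0$ for all $v\in C$. The space $\Omega$ of binary sequences $\sigma=(\sigma_1,\sigma_2,\ldots)$ carries the product topology and the law $\mu$ of independent fair coin tosses. We count the ones in $\sigma$ by
\[
r_j(\sigma):=\sum_{i=1}^j\sigma_i,\qquad r(\sigma):=\sum_{i=1}^\infty\sigma_i\in\{0,1,\ldots,\infty\}.
\]

\subsection{Generalized Nash equilibrium problems}

We use the setting of \cite{TH}. Each player $\nu\in\{1,\ldots,n\}$ picks a scalar $x_\nu$ in an interval $A_\nu$ and has a cost $J_\nu(x)$ that is convex and differentiable in $x_\nu$. The pseudo-gradient $F$ has components $\partial J_\nu/\partial x_\nu$. With $A:=A_1\times\cdots\times A_n$ and convex functions $g_1,\ldots,g_m:\R^n\to\R$, the feasible set is
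\[
S:=\{x\in A: g_i(x)\le0,\ i=1,\ldots,m\}.
\]
The convergence theorem of \cite{TH} rests on the following conditions. Each of our statements specifies which ones it uses.

\begin{assumption}\leavevmode
\begin{enumerate}
\item[(A1)] $F$ is monotone on $A$;
\item[(A2)] the box $A$ is compact and $S\ne\emptyset$;
\item[(A3)] $F$ is continuous on $A$;
\item[(A4)] $g_1,\ldots,g_m$ are differentiable;
\item[(A5)] each bounded set $B$ admits a constant $\tau_B$ with
\[
\dist(x,S)\le\tau_B\max\{\max_i[g_i(x)]_+,\dist(x,A)\}
\]
for all $x\in B$.
\end{enumerate}
\end{assumption}

We denote by $\mathfrak G(n,d)$ the class of $n$-player games that satisfy (A1)--(A4) and have $\dim S=d$.

\subsection{Variational equilibria}

The v-GNEs are the solutions of $\mathrm{VI}(S,F)$, and $Z^\star$ denotes their set.

\begin{prop}[{\cite[Secs.~2.2--2.3]{FP}}]\label{prop:existence}
If $C$ is nonempty, convex and compact and $F$ is continuous on $C$, then the solution set of $\mathrm{VI}(C,F)$ is nonempty and compact. If $F$ is also monotone on $C$, this set is convex.
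\end{prop}

Consequently, every game in this paper has a unique minimum-norm v-GNE $x^\dagger:=\Pi_{Z^\star}(0)$.

\subsection{Problem statement}\label{subsec:problem}

An algorithm is given $n$, $m$ and $A$, and learns about $F$ and $g$ from an oracle. The \emph{first-order oracle} answers a query $y\in\R^n$ with $F(y)$ and all $g_i(y)$, $\nabla g_i(y)$. Our positive results need nothing more. Our negative results involve $C^\infty$ constraints and hold for the \emph{strong oracle}, which answers a query $q=(y,\delta)\in\R^n\times(0,\infty)$ with
\begin{itemize}
\item the vector $F(y)$;
\item the value and the partial derivatives of all orders of each $g_i$ at $y$;
\item the entire \emph{truncations} $\max\{g_i,\delta\}$, as elements of the space $C(A)$ of continuous functions on $A$.
\end{itemize}
All answers are exact. The truncations allow, for instance, exact projections onto the relaxed feasible set $\{x\in A:\max_i g_i(x)\le\delta\}$ for any $\delta>0$. As in \cite{TH}, the projection onto $S$ itself is not available.

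An \emph{algorithm} draws a random seed $\xi$, whose law does not depend on the game, issues queries, and outputs iterates $x^1,x^2,\ldots\in\R^n$. Each query, each decision to output, and each iterate is a measurable function of $\xi$ and of the answers received so far. On the games to which it is applied, the algorithm must almost surely output each iterate after finitely many queries; an iterate that is never output is set to $0$. Memory and computation are not restricted. In particular, the method of \cite{TH} is an algorithm in this sense, with any rule for its parameters and for sampling the constraints.

\begin{problem}\label{prob:main}
Given a class of games, find an algorithm such that, on every game of the class,
\begin{enumerate}
\item\label{it:select} $\E[\|x^k-x^\dagger\|^2]\to0$; or, at least,
\item\label{it:converge} $x^k$ converges in distribution to a random vector with values in $Z^\star$.
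\end{enumerate}
\end{problem}

Item~\ref{it:select}) is achieved in \cite{TH} under (A1)--(A5). It implies item~\ref{it:converge}), and so does almost sure convergence to any v-GNE, even one that depends on the seed.

\subsection{Masking affine constraints}

Let $\mathcal L$ be the set of sequences $\ell=(\ell_1,\ell_2,\ldots)$ of affine functions on $\R^n$ with $|\ell_i(0)|\le2$ and $\|\nabla\ell_i\|\le2$. We let
\[
C_\ell:=\{x:\ell_i(x)\le0\text{ for all }i\},\qquad R(x):=2+2\|x\|,
\]
and write $\tilde\ell\sim_N\ell$ if $\tilde\ell\in\mathcal L$ has the same first $N$ terms as $\ell$. The next lemma describes $C_\ell$ by one smooth constraint which, near each point outside $C_\ell$, depends on only finitely many $\ell_i$.

\begin{lemma}[Masking]\label{lem:mask}
There are convex $C^\infty$ functions $g_\ell:\R^n\to[0,\infty)$, $\ell\in\mathcal L$, with the following properties.
\begin{enumerate}
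\item\label{it:bounds} For each $s\ge1$, the derivatives of $g_\ell$ of order $s$ are bounded on $\R^n$, uniformly in $\ell$.
\item\label{it:close} If $\tilde\ell\sim_N\ell$, then $|g_{\tilde\ell}-g_\ell|\le2^{-N}R$.
\item\label{it:flat} On $C_\ell$, the function $g_\ell$ and all its derivatives vanish.
\item\label{it:local} If $y\notin C_\ell$, then $g_\ell(y)>0$, and there are $N$ and a neighborhood $U$ of $y$ such that $g_{\tilde\ell}=g_\ell$ on $U$ for all $\tilde\ell\sim_N\ell$.
\item\label{it:trunc} For every $\ell$, every compact $A$ and every $\delta>0$, there is $N$ such that $\max\{g_{\tilde\ell},\delta\}=\max\{g_\ell,\delta\}$ on $A$ for all $\tilde\ell\sim_N\ell$.
\end{enumerate}
\end{lemma}

We construct these functions in the Appendix.

\section{Main results}\label{sec:main}

\subsection{The hard games}\label{subsec:games}

Fix $n$ and $d$ with $2\le d\le n-1$. All games of this subsection have
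\begin{equation}\label{eq:costs}
A=[-1,1]^n,\quad J_1(x)=-x_1,\quad J_2=\cdots=J_n=0.
\end{equation}
Thus $F\equiv(-1,0,\ldots,0)$, and the v-GNEs are the maximizers of $x_1$ over $S$.

Write $x':=(x_2,\ldots,x_d)$ and $Q:=[-1,1]^{d-1}$, and fix a sequence $(z^r)_{r\ge0}$ in $Q$ that has every point of $Q$ as a cluster point. Define the ``roofs''
\[
\rho_r(x'):=\tfrac12+2^{-r-3}\big(4-\|x'-z^r\|_\infty\big),\qquad \rho_\infty:\equiv\tfrac12.
\]
On $Q$ we have $\frac12+2^{-r-2}\le\rho_r\le\frac12+2^{-r-1}$, so that the roofs decrease there to the flat roof $\rho_\infty$. For finite $r$, the only maximizer of $\rho_r$ is $z^r$.

A game is indexed by $(\sigma,\beta)\in\Omega^2$. The sequence $\sigma$ determines the roof, and $\beta$ determines the subspace containing $S$. Let $\theta_j:=\sum_{i\le j}\beta_i2^{-i}$ and $\theta(\beta):=\lim_j\theta_j\in[0,1]$. For $j\ge1$, consider the conditions
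\begin{equation}\label{eq:block}
\begin{gathered}
|x_\nu|\le1\ \ (\nu\le d+1),\qquad x_\nu=0\ \ (\nu>d+1),\\
|x_{d+1}-\theta_jx_1|\le2^{-j},\qquad x_1\le\rho_{r_j(\sigma)}(x').
\end{gathered}
\end{equation}
They form a block of $2n+2d$ affine inequalities, which depends only on the first $j$ digits of $\sigma$ and $\beta$. Listing the blocks for $j=1,2,\ldots$, each in the same order, gives a sequence $\ell\in\mathcal L$. Let $\mathcal G_{\sigma,\beta}$ be the game \eqref{eq:costs} with the single coupling constraint $g_\ell\le0$. By Lemma~\ref{lem:mask} and $|\theta(\beta)-\theta_j|\le2^{-j}$, its feasible set is
\begin{equation}\label{eq:S}
\begin{aligned}
S=C_\ell=\{x\in A:\ &x_1\le\rho_{r(\sigma)}(x'),\ x_{d+1}=\theta(\beta)x_1,\\
&x_\nu=0\text{ for }\nu>d+1\}.
\end{aligned}
\end{equation}
This is a polytope of dimension $d$ with the origin in its relative interior, so that $\mathcal G_{\sigma,\beta}\in\mathfrak G(n,d)$. If $r(\sigma)=r<\infty$, the only v-GNE is
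\begin{equation}\label{eq:pr}
p^r(\beta):=(c_r,z^r,\theta(\beta)c_r,0),\qquad c_r:=\tfrac12+2^{-r-1},
\end{equation}
where the last entry stands for $n-d-1$ zeros. If $r(\sigma)=\infty$, then
\begin{equation}\label{eq:cube}
Z^\star=\big\{\big(\tfrac12,z,\tfrac12\theta(\beta),0\big):z\in Q\big\}.
\end{equation}

\subsection{Auxiliary results}

Consider any family of games indexed by $(\sigma,\beta)\in\Omega^2$, with common $n$, $m$ and $A$ and with $C^\infty$ constraints. We call it \emph{opaque} if
\begin{enumerate}
\item[(O1)] the answer of the strong oracle is a Borel function of $(\sigma,\beta,q)$;
\item[(O2)] for every query $q$ there is a finite set $E_q\subset\Omega$ such that the answer to $q$ is constant on some neighborhood of each $(\sigma,\beta)$ with $\beta\notin E_q$.
\end{enumerate}

\begin{lemma}\label{lem:opaque}
The family $(\mathcal G_{\sigma,\beta})$ is opaque.
\end{lemma}

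\begin{proof}
Each term of $\ell$ depends on finitely many digits of $(\sigma,\beta)$. Hence, by Lemma~\ref{lem:mask}(\ref{it:close}), the value $g_\ell(y)$ and the truncation are continuous in $(\sigma,\beta,q)$. The derivatives are pointwise limits of difference quotients, and (O1) follows.

For $q=(y,\delta)$, let $E_q:=\{\beta:\theta(\beta)=y_{d+1}/y_1\}$ if $y_1\ne0$, and $E_q:=\emptyset$ otherwise. This set has at most two elements. The vector $F(y)$ is the same in all games, and the truncation is locally constant in $(\sigma,\beta)$ by Lemma~\ref{lem:mask}(\ref{it:trunc}). It remains to consider the value and the derivatives at $y$ when $\beta\notin E_q$. If $y\notin C_\ell$, they are locally constant by Lemma~\ref{lem:mask}(\ref{it:local}). If $y\in C_\ell$, then \eqref{eq:S} and $\beta\notin E_q$ force $y_1=0$, so that $y=(0,y',0,0)$ with $y'\in Q$. This point is feasible in every game of the family, and the value and derivatives are always zero by Lemma~\ref{lem:mask}(\ref{it:flat}).
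\end{proof}

On an opaque family, an algorithm cannot tell whether it has seen the last one of $\sigma$. The next lemma turns this into oscillation.

\begin{lemma}[Forced oscillation]\label{lem:osc}
Consider an opaque family, Borel maps $p^r:\Omega\to\R^n$, $r\ge0$, and an algorithm with the strong oracle. Suppose that $x^k\to p^{r(\sigma)}(\beta)$ in probability on every game $(\sigma,\beta)$ with $r(\sigma)<\infty$. Then there are $\sigma^\star$ with $r(\sigma^\star)=\infty$ and deterministic indices $k_0<k_1<\cdots$ such that, for $\mu$-almost every $\beta$, the iterates on the game $(\sigma^\star,\beta)$ satisfy
\begin{equation}\label{eq:osc}
\lim_{r\to\infty}\|x^{k_r}-p^r(\beta)\|=0\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step~1.} We show that the exceptional sets $E_q$ are almost never met. Fix the seed $\xi$. Call a finite list of queries and answers \emph{regular} if it is the beginning of the run on some game $(\sigma,\beta)$ with $\beta\notin E_q$ for each query $q$ in the list. A regular list determines the next query $q$, if there is one. By (O2), any answer to $q$ that keeps the list regular is the constant answer on some cylinder of $\Omega^2$, and there are countably many cylinders. By induction on the length, there are therefore only countably many regular lists.

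Let $E(\xi)$ be the union of the sets $E_q$ over all queries $q$ that follow a regular list, including the empty list. It is countable, so that $\mu(E(\xi))=0$. If $\beta\notin E(\xi)$, then, by induction, every finite beginning of the run on any game $(\sigma,\beta)$ is regular. In particular, $\beta\notin E_q$ for every query of that run.

\emph{Step~2.} By (O1), the iterate $x^k(\sigma,\beta,\xi)$ is jointly measurable, and we may define
\[
\Phi_{k,r}(\sigma):=\E\!\int_\Omega\min\{1,\|x^k(\sigma,\beta,\xi)-p^r(\beta)\|\}\,d\mu(\beta).
\]
We claim that $\Phi_{k,r}$ is continuous. Fix $\sigma$. By Step~1 and Fubini's theorem, for almost every $\xi$ and then almost every $\beta$, the iterate $x^k$ is output after finitely many queries $q$, all with $\beta\notin E_q$. By (O2), the answers to these queries do not change when $\sigma$ is replaced by a sufficiently close $\tilde\sigma$. The two runs then coincide until $x^k$ is output, and $x^k(\tilde\sigma,\beta,\xi)=x^k(\sigma,\beta,\xi)$. The claim follows by dominated convergence, first in $\beta$ and then in $\xi$.

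\emph{Step~3.} We construct binary words $W_0,W_1,\ldots$, where $W_r$ contains exactly $r$ ones and $W_0$ is empty. Given $W_r$, let $\sigma^r$ be $W_r$ followed by zeros. By hypothesis and dominated convergence, $\Phi_{k,r}(\sigma^r)\to0$ as $k\to\infty$. Choose $k_r$, larger than the earlier indices, with $\Phi_{k_r,r}(\sigma^r)<2^{-r}$. By Step~2, there is $N_r$ such that $\Phi_{k_r,r}(\sigma)<2^{-r}$ for every $\sigma$ that begins with $W_r$ followed by $N_r$ zeros. Let $W_{r+1}$ be this word followed by a one.

Let $\sigma^\star$ be the sequence that extends all the $W_r$. Then $r(\sigma^\star)=\infty$ and $\sum_r\Phi_{k_r,r}(\sigma^\star)\le2$. By Tonelli's theorem, for almost every $\beta$ the series $\sum_r\min\{1,\|x^{k_r}-p^r(\beta)\|\}$ is almost surely finite on the game $(\sigma^\star,\beta)$. This gives \eqref{eq:osc}.
\end{proof}

\subsection{Non-convergence without an error bound}

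\begin{theorem}\label{thm:main}
Let $2\le d\le n-1$, and consider the games $\mathcal G_{\sigma,\beta}\in\mathfrak G(n,d)$ of Section~\ref{subsec:games} and algorithms with the strong oracle.
\begin{enumerate}
\item\label{it:cluster} Suppose that an algorithm converges in probability to the v-GNE on each of these games that has a unique v-GNE. Then there is one of the games for which $Z^\star$ is a cube of dimension $d-1$ and side $2$ and, almost surely, every point of $Z^\star$ is a cluster point of $(x^k)$. On this game,
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\E[\|x^k-x^\dagger\|^2]\ge d-1.
\end{equation}
\item\label{it:none} No algorithm achieves item~\ref{it:converge}) of Problem~\ref{prob:main} on all of these games.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:cluster}) By Lemma~\ref{lem:opaque}, we may apply Lemma~\ref{lem:osc} with the maps \eqref{eq:pr}. Fix $\beta$ for which \eqref{eq:osc} holds. The equilibria of $\mathcal G_{\sigma^\star,\beta}$ form the cube \eqref{eq:cube}. Given $z\in Q$, choose indices $r\to\infty$ along which $z^r\to z$. Since $c_r\to\frac12$, on the event \eqref{eq:osc} we have, along these indices,
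\begin{equation}\label{eq:subseq}
x^{k_r}\to\big(\tfrac12,z,\tfrac12\theta(\beta),0\big).
\end{equation}
That event has probability one and does not depend on $z$, which proves the statement on cluster points. The point $x^\dagger$ corresponds to $z=0$. Taking $z=(1,\ldots,1)$ in \eqref{eq:subseq} and using Fatou's lemma gives \eqref{eq:limsup}.

\ref{it:none}) Convergence in distribution to a constant is convergence in probability, so that such an algorithm would satisfy the hypothesis of~\ref{it:cluster}). By \eqref{eq:subseq}, two deterministic subsequences of its iterates would converge almost surely to different constants. This contradicts convergence in distribution.
\end{proof}

The right-hand side of \eqref{eq:limsup} equals $\max_{x\in Z^\star}\|x-x^\dagger\|^2$. The algorithm thus performs no selection at all: it keeps returning to every equilibrium, including those of largest norm.

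\begin{remark}[Prior knowledge]
The algorithm may be tailored to the family. It may thus know the costs, the dimension $d$, bounds on the derivatives of $g$ of every order, and a point in the relative interior of $S$, namely the origin.
\end{remark}

\begin{remark}[Bilevel optimization]
Since $S=\operatorname{argmin}g_\ell$, Theorem~\ref{thm:main} also applies to minimizing a linear function over the minimizers of a $C^\infty$ convex function on $\R^3$ with Lipschitz gradient. For this class, convergence of the distance to the solution set, as in \cite{Solodov}, cannot be upgraded to convergence of the iterates by any algorithm in our model.
\end{remark}

\begin{remark}[Nonvanishing gradients]
Add a player with zero cost and action $x_{n+1}\in[0,1]$, and use the constraint $g_\ell(x)+x_{n+1}\le0$. Its gradient vanishes nowhere, the feasible set is $S\times\{0\}$, and its derivatives are obtained from those of $g_\ell$. Hence, the conclusions of Theorem~\ref{thm:main} carry over to these games for algorithms that do not use the truncations.
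\end{remark}

\subsection{Convergence to the minimum-norm v-GNE}

We now show that the range of $d$ in Theorem~\ref{thm:main} is exact. For $k\ge1$, fix a finite set $\Gamma_k\subset A$ such that every point of $A$ is within distance $2^{-k}$ of $\Gamma_k$. Linearizing all constraints on $\Gamma_k$ gives the polytope
\begin{equation}\label{eq:P}
\begin{aligned}
P_k:=\{x\in A:\ &g_i(y)+\inner{\nabla g_i(y)}{x-y}\le0\\
&\text{for all }y\in\Gamma_k\text{ and all }i\}.
\end{aligned}
\end{equation}
By convexity, $S\subseteq P_k$. Algorithm~\ref{alg:outer} approximately solves a regularized VI over $P_k$.

\begin{algorithm}[!ht]
\caption{Regularized outer approximation}\label{alg:outer}
\begin{algorithmic}[1]
\Require a rule for choosing $\varepsilon_k>0$
\For{$k=1,2,\ldots$}
\State evaluate all $g_i$, $\nabla g_i$ on $\Gamma_k$ and form $P_k$ by \eqref{eq:P}
\State choose $\varepsilon_k$ according to the rule
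\State\label{line:solve} output a point $x^k\in P_k$ that satisfies \eqref{eq:gap}
\EndFor
\end{algorithmic}
\end{algorithm}

The requirement in line~\ref{line:solve} is
\begin{equation}\label{eq:gap}
\max_{v\in P_k}\inner{F(x^k)+\varepsilon_kx^k}{x^k-v}\le\varepsilon_k/k.
\end{equation}
Its left-hand side is computed from $F(x^k)$ and the vertices of $P_k$. It is continuous in $x^k$ and, by Proposition~\ref{prop:existence}, vanishes somewhere in $P_k$. Testing the rational convex combinations of the vertices one after another therefore succeeds after finitely many evaluations of $F$.

Let $e_k:=\max_{x\in P_k}\dist(x,S)$, and let $w_k$ be the largest area of a triangle with vertices in $P_k$. The algorithm can compute $w_k$, whereas $e_k$ is used only in the analysis.

\begin{lemma}[Outer approximation]\label{lem:outer}
Let (A2) and (A4) hold, and let $G:=\max_i\max_{x\in A}\|\nabla g_i(x)\|$.
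\begin{enumerate}
\item\label{it:viol} $g_i\le2^{1-k}G$ on $P_k$ for all $i$, and $e_k\to0$.
\item\label{it:full} If $\dim S=n$, then $e_k=\mathcal O(2^{-k})$, and $\aff(\Gamma_k\cap S)=\R^n$ for all large $k$.
\item\label{it:thin} If $\dim S\le1$, then $w_k\to0$. If $\dim S=1$, then $\dist(x,\aff S)\le2w_k/\diam S$ for all $x\in P_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:viol}) Let $x\in P_k$, and let $y\in\Gamma_k$ satisfy $\|x-y\|\le2^{-k}$. By \eqref{eq:P}, $g_i(y)\le2^{-k}G$, and hence $g_i(x)\le2^{1-k}G$. Thus all cluster points of any sequence $v^k\in P_k$ lie in $S$, and $e_k\to0$ by compactness.

\ref{it:full}) Let $B\subseteq S$ be a closed ball of radius $b>0$, and let $k$ be so large that $t:=2^{-k}/b\le1$. For $x\in P_k$, the ball $(1-t)x+tB$ lies in $P_k$ and has radius $2^{-k}$, so that it contains some $y\in\Gamma_k$. Since $y$ satisfies its own linearized constraints, $y\in S$. Hence, $\dist(x,S)\le\|x-y\|\le t\diam A$. Moreover, fix $n+1$ affinely independent interior points of $S$. For large $k$, their nearest points in $\Gamma_k$ are feasible and affinely independent.

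\ref{it:thin}) The area of a triangle is uniformly continuous on $A^3$ and vanishes on $S^3$, so that $e_k\to0$ gives $w_k\to0$. If $S$ is a segment, the triangle with base $S$ and apex $x$ has area $\frac12\diam S\cdot\dist(x,\aff S)\le w_k$.
\end{proof}

A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to0$ as $s\downarrow0$.

\begin{theorem}\label{thm:positive}
Let (A1)--(A4) hold, and let $(x^k)$ be generated by Algorithm~\ref{alg:outer}.
\begin{enumerate}
\item\label{it:set} If $\varepsilon_k\to0$, then $\dist(x^k,Z^\star)\to0$.
\item\label{it:dim} If $\dim S\in\{0,1,n\}$, then $x^k\to x^\dagger$ under the rule
\[
\varepsilon_k:=\begin{cases}1/k&\text{if }\aff(\Gamma_k\cap S)=\R^n,\\ 1/k+\sqrt{w_k}&\text{otherwise.}\end{cases}
\]
\item\label{it:modulus} Fix a modulus $\omega$ and let $\varepsilon_k:=1/k+\sqrt{\omega(1/k)}$. Then $x^k\to x^\dagger$ whenever, for some $\tau>0$,
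\begin{equation}\label{eq:modulus}
\dist(x,S)\le\tau\,\omega\big(\max_i[g_i(x)]_+\big)\quad\text{for all }x\in A.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step~1.} Let $\varepsilon_k\to0$, and let $\bar x$ be a cluster point of $(x^k)$. Since $e_k\to0$, we have $\bar x\in S$. Passing to the limit in \eqref{eq:gap} for a fixed $v\in S\subseteq P_k$ gives $\inner{F(\bar x)}{\bar x-v}\le0$. Hence, $\bar x\in Z^\star$, which proves~\ref{it:set}). In~\ref{it:dim}) we have $\varepsilon_k\to0$ by Lemma~\ref{lem:outer}, and in~\ref{it:modulus}) by definition. In both cases it remains to show that $\bar x=x^\dagger$.

\emph{Step~2.} Taking $v=x^\dagger$ in \eqref{eq:gap} gives
\[
\inner{x^k}{x^k-x^\dagger}\le\frac1k+\frac{\eta_k}{\varepsilon_k},\quad \eta_k:=[\inner{F(x^k)}{x^\dagger-x^k}]_+.
\]
If $\eta_k=o(\varepsilon_k)$, then $\inner{\bar x}{\bar x-x^\dagger}\le0$. This implies $\|\bar x\|\le\|x^\dagger\|$, and therefore $\bar x=x^\dagger$.

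\emph{Step~3.} By (A1) and $\inner{F(x^\dagger)}{x^\dagger-\Pi_S(x^k)}\le0$,
\begin{equation}\label{eq:eta}
\eta_k\le[\inner{F(x^\dagger)}{x^\dagger-x^k}]_+\le\|F(x^\dagger)\|\,e_k.
\end{equation}
In~\ref{it:modulus}), Lemma~\ref{lem:outer}(\ref{it:viol}) gives $e_k\le\tau\omega(1/k)\le\tau\varepsilon_k^2$ for large $k$. In~\ref{it:dim}) with $\dim S=n$, Lemma~\ref{lem:outer}(\ref{it:full}) gives $e_k=o(1/k)$. Step~2 settles both cases. The case $\dim S=0$ follows from $\bar x\in S$.

\emph{Step~4.} Let $\dim S=1<n$. Here we have no rate for $e_k$, because $P_k$ may overshoot the endpoints of $S$. Suppose that $\bar x\ne x^\dagger$. Both points are v-GNEs, so that (A1) gives
\[
0\le\inner{F(x^\dagger)}{\bar x-x^\dagger}\le\inner{F(\bar x)}{\bar x-x^\dagger}\le0.
\]
The vector $\bar x-x^\dagger$ spans the direction of the line $\aff S$, and hence $F(x^\dagger)$ is orthogonal to this line. The first inequality in \eqref{eq:eta} and Lemma~\ref{lem:outer}(\ref{it:thin}) yield
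\[
\eta_k\le\|F(x^\dagger)\|\dist(x^k,\aff S)=\mathcal O(w_k)=\mathcal O(\varepsilon_k^2).
\]
By Step~2, $\bar x=x^\dagger$, a contradiction.
\end{proof}

The rule in Theorem~\ref{thm:positive}(\ref{it:dim}) uses only the values and gradients of the constraints on $\Gamma_k$, and not the value of $\dim S$. Combining Theorems~\ref{thm:main} and~\ref{thm:positive} therefore gives the following classification.

\begin{corollary}\label{cor:dichotomy}
For the first-order oracle and $0\le d\le n$, each of the two items of Problem~\ref{prob:main} can be achieved on $\mathfrak G(n,d)$ if and only if $d\in\{0,1,n\}$. Each can be achieved on the class of all $n$-player games satisfying (A1)--(A4) if and only if $n\le2$.
\end{corollary}

\begin{remark}[Weak error bounds]
By Theorem~\ref{thm:positive}(\ref{it:modulus}), (A5) can be weakened to \eqref{eq:modulus} for any modulus chosen in advance. For example, $\omega(s)=1/\log(2+1/s)$, $\omega(0)=0$, covers all H\"older error bounds at once. By compactness, every game satisfying (A2) obeys \eqref{eq:modulus} with \emph{some} modulus. Theorem~\ref{thm:main} shows that, for $n\ge3$, no single algorithm serves all moduli.
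\end{remark}

\section{An example on the monotonicity assumption}\label{sec:example}

We now keep (A5) and require monotonicity only on $S$. By Proposition~\ref{prop:existence}, this is enough to define $x^\dagger$.

\begin{example}\label{ex:monotone}
Let $n=m=2$ and $A=[-1,1]^2$. Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $(\sigma,\beta)\in\Omega^2$ and a constant $\kappa\in(0,1]$, let
\begin{gather*}
t_j:=\kappa\sum_{i\le j}\beta_i2^{-i^2},\qquad t_\beta:=\lim_{j\to\infty}t_j,\\
\chi_j(t):=\chi(2^j(t-t_j)),\qquad a_j:=(-\tfrac12)^{r_j(\sigma)},
\end{gather*}
with $a_0=1$, and define
\begin{align*}
u(t)&:=t-\kappa\sum_{j\ge1}\beta_j2^{-j^2}\chi_j(t),\\
f(t)&:=1+\sum_{j\ge1}(a_j-a_{j-1})\chi_j(t).
\end{align*}
Since $\sum_j2^{sj-j^2}<\infty$ for every $s$, the function $u$ is $C^\infty$. We fix $\kappa$ so small that $|u'-1|\le\frac12$ and $|u''|\le\frac14$ for all $\beta$. Since $\sum_j|a_j-a_{j-1}|\le3$, the function $f$ is continuous. The costs and constraints are
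\begin{gather*}
J_1(x)=-x_1f(x_2),\qquad J_2(x)=0,\\
g_1(x)=e^{u(x_2)}-1,\qquad g_2(x)=e^{-u(x_2)}-1.
\end{gather*}
\end{example}

\begin{theorem}\label{thm:monotone}
The games of Example~\ref{ex:monotone} have $C^\infty$ convex constraints, satisfy (A2)--(A5) with $\tau_B=3$, and have a pseudo-gradient that is constant, hence monotone, on $S$. No algorithm with the strong oracle achieves item~\ref{it:converge}) of Problem~\ref{prob:main} on all of them.
\end{theorem}

\begin{proof}
\emph{Step~1.} The constraints are convex because $(e^{\pm u})''=e^{\pm u}((u')^2\pm u'')\ge0$. Since $0\le t_\beta-t_j\le2^{-j}$,
\begin{equation}\label{eq:bumps}
\chi_j(t_\beta)=1,\qquad \chi_j(t)=0\ \text{ if }|t-t_\beta|\ge3\cdot2^{-j}.
\end{equation}
Hence, $u(t_\beta)=0$ and $\max_ig_i(x)\ge|u(x_2)|\ge\frac12|x_2-t_\beta|$. It follows that $S=[-1,1]\times\{t_\beta\}$ and
\[
\dist(x,S)\le\dist(x,A)+2\max_ig_i(x),
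\]
which gives (A5). The pseudo-gradient $F(x)=(-f(x_2),0)$ is continuous, and it is constant on $S$. If $r(\sigma)=r<\infty$, then $f(t_\beta)=(-\frac12)^r$, so that the only v-GNE is $p^r(\beta):=((-1)^r,t_\beta)$.

\emph{Step~2.} We check that the family is opaque. The values and derivatives are pointwise limits of continuous functions of $(\sigma,\beta,y)$, and the truncations are continuous in $(\beta,\delta)$, which gives (O1). The map $\beta\mapsto t_\beta$ is injective because $\sum_{i>j}2^{-i^2}<2^{-j^2}$. Thus, for $q=(y,\delta)$, the set $E_q:=\{\beta:t_\beta=y_2\}$ has at most one element.

Let $\beta\notin E_q$, and let $(\tilde\sigma,\tilde\beta)$ share the first $N$ digits of $(\sigma,\beta)$. Then $|t_{\tilde\beta}-t_\beta|\le2^{-N}$, and the first $N$ terms of the series for $u$ and $f$ are the same in both games. By \eqref{eq:bumps}, the remaining terms vanish in both games where $|t-t_\beta|\ge3\cdot2^{-N}$. For large $N$, this region contains a neighborhood of $y_2$. Outside it, $|u|\le6\cdot2^{-N}$ in both games, so that all constraint values are below $\delta$ for large $N$. The two answers to $q$ then coincide, which proves (O2).

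\emph{Step~3.} An algorithm achieving item~\ref{it:converge}) would satisfy the hypothesis of Lemma~\ref{lem:osc}. On some game of the family we would then have $x_1^{k_r}-(-1)^r\to0$ almost surely, which contradicts convergence in distribution.
\end{proof}

\begin{remark}[H\"older pseudo-gradients]
Theorem~\ref{thm:monotone} relies on $F$ being merely continuous, as permitted in \cite{TH}. Suppose that (A2)--(A5) hold and that $F$ is monotone on $S$ and H\"older continuous on $A$ with exponent $\gamma\in(0,1]$. Then Algorithm~\ref{alg:outer} with $\varepsilon_k=1/k$ converges to $x^\dagger$. Indeed, Steps~1 and~2 in the proof of Theorem~\ref{thm:positive} do not use (A1). For $v=\Pi_S(x^k)$, monotonicity on $S$ gives $\inner{F(v)}{x^\dagger-v}\le0$, and hence $\eta_k=\mathcal O(e_k^\gamma)=\mathcal O(2^{-\gamma k})$.
\end{remark}

\section{Conclusion}

For algorithms that only evaluate the game data, the error bound of \cite{TH} can be replaced by any modulus fixed in advance, and it can be dropped when the feasible set has dimension $0$, $1$ or $n$. In every other dimension, dropping it rules out any guarantee of convergence to a single equilibrium, already for linear costs and one smooth constraint. For merely continuous pseudo-gradients, monotonicity on the feasible set alone is also insufficient. Algorithm~\ref{alg:outer} uses grids of exponentially growing size, and we leave open whether the cases $d\in\{0,1,n\}$ can be handled with one halfspace-type projection per iteration.

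\section*{Declaration of Generative AI Use}

This manuscript, including its results and proofs, was produced by Claude (Anthropic).

\appendix

\section*{Proof of Lemma~\ref{lem:mask}}

\emph{Construction.} Let $\psi$ vanish on $(-\infty,0]$ and have as second derivative a $C^\infty$ probability density supported in $[0,2]$ with mean $1$. Then $\psi$ is convex, $0\le\psi'\le1$, and $\psi(t)=t-1$ for $t\ge2$. For $j\ge1$, define the smoothed maximum
\[
M_j(a,b):=b+\psi\big(j(a-b)\big)/j.
\]
It is convex and $C^\infty$, and it is nondecreasing and $1$-Lipschitz in $b$. Moreover,
\begin{equation}\label{eq:M}
\begin{gathered}
b\le M_j(a,b)\le\max\{a,b\},\\
M_j(a,b)=a-1/j\quad\text{if }a\ge b+2/j.
\end{gathered}
\end{equation}
Let $\pi(1),\pi(2),\ldots$ be the sequence $1;\,1,2;\,1,2,3;\ldots$. It satisfies $\pi(j)\le j$ and takes each positive integer value infinitely often. For $N\ge1$, set $h^N_{N+1}:=0$ and
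\[
h^N_j:=M_j\big(\ell_{\pi(j)},2^{-j}h^N_{j+1}\big),\qquad j=N,\ldots,1.
\]
By downward induction, each $h^N_j$ is convex and $C^\infty$, with $0\le h^N_j\le R$. The Lipschitz property gives $|h_j^{N'}-h_j^N|\le2^{-N}R$ for $j\le N\le N'$. Hence, as $N\to\infty$, $h_j^N$ converges locally uniformly to a convex function $h_j$, and
\begin{equation}\label{eq:rec}
0\le h_j\le R,\qquad h_j=M_j\big(\ell_{\pi(j)},2^{-j}h_{j+1}\big).
\end{equation}
We define $g_\ell:=h_1$.

\ref{it:bounds}) Let $|h|_s$ be the supremum over $\R^n$ of the absolute values of the partial derivatives of $h$ of orders $1,\ldots,s$. The derivatives of $M_j$ of these orders are $\mathcal O(j^s)$, uniformly on $\R^2$. By the chain rule, there is $K_s$, depending only on $s$, $n$ and $\psi$, such that every smooth function $b$ satisfies
\begin{equation}\label{eq:chain}
|M_j(\ell_{\pi(j)},b)|_s\le K_s\,j^s(1+|b|_s)^s.
\end{equation}
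Choose $J$ with $2^{-j}K_s(2j+2)^s\le1$ for all $j\ge J$, and let $N\ge J$. Downward induction with \eqref{eq:chain} gives $|h_j^N|_s\le K_s(2j)^s$ for $J\le j\le N+1$. Applying \eqref{eq:chain} another $J-1$ times bounds $|h_1^N|_s$ independently of $N$ and $\ell$. As this holds for every $s$, the Arzel\`a--Ascoli theorem shows that $g_\ell$ is $C^\infty$, that it obeys the same bounds, and that its derivatives are the limits of those of $h_1^N$.

\ref{it:close}) If $\tilde\ell\sim_N\ell$, the recursions \eqref{eq:rec} for $\ell$ and $\tilde\ell$ use the same affine functions for $j\le N$. The two functions $h_{N+1}$ differ by at most $R$, and the claim follows from the Lipschitz property of $M_j$.

\ref{it:flat}) Let $y\in C_\ell$, and suppose that $h^N_{j+1}$ vanishes at $y$ with all its derivatives. The argument of $\psi$ in the definition of $h^N_j(y)$ is then $j\ell_{\pi(j)}(y)\le0$, where $\psi$ and all its derivatives vanish. Thus $h^N_j$ also vanishes at $y$ with all its derivatives. The claim follows by downward induction and by letting $N\to\infty$.

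\ref{it:local}) Let $\ell_i(y)>0$. Choose $N$ with $\pi(N)=i$ so large that $\ell_i>2^{-N}R+2/N$ at $y$, and hence on a neighborhood $U$ of $y$. By \eqref{eq:M} and \eqref{eq:rec}, $h_N=\ell_i-1/N>0$ on $U$, both for $\ell$ and for every $\tilde\ell\sim_N\ell$. The remaining steps $j=N-1,\ldots,1$ of \eqref{eq:rec} are the same for both sequences, so that $g_{\tilde\ell}=g_\ell$ on $U$. Since $h_j\ge2^{-j}h_{j+1}$, we also have $g_\ell(y)>0$.

\ref{it:trunc}) By~\ref{it:flat}), the compact set $D:=\{x\in A:g_\ell(x)\ge\delta/2\}$ does not meet $C_\ell$. Covering it by finitely many neighborhoods from~\ref{it:local}) gives $N$ such that $g_{\tilde\ell}=g_\ell$ on $D$ for all $\tilde\ell\sim_N\ell$. Increase $N$ until $2^{-N}R\le\delta/2$ on $A$. By~\ref{it:close}), both functions are then smaller than $\delta$ on $A\setminus D$, so that their truncations agree on $A$.
\hfill$\blacksquare$

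\end{document}
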